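\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}

\title{Slope restrictions, periodic orbits and chaos\\ in a non-cyclic model of endocrine regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hormonal axis with two inhibitory loops can be described by Goodwin's oscillator with an additional negative feedback. Taghvafard, Proskurnikov and Cao proved a Poincar\'e--Bendixson trichotomy for this non-cyclic system under a bound on the slope of the additional feedback, and left the relaxation of this bound open. We show that the answer depends on the clearing rates $b_1,b_2,b_3$ of the three hormones. If $b_1>\max(b_2,b_3)$, we give an explicit, strictly larger bound under which every solution converges to the equilibrium or to a periodic orbit. If $b_1\le\max(b_2,b_3)$, the original bound is optimal: every larger one admits monotone feedbacks producing a homoclinic orbit and a chaotic invariant set. If $b_1\ge2(b_2+b_3)$, instability of the equilibrium implies the existence of a periodic orbit and the absence of homoclinic orbits with no slope restriction; for the latter conclusion the factor $2$ is optimal. Finally, for all values of the rates, some smooth monotone feedbacks produce a chaotic invariant set, so the trichotomy never holds unconditionally.
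\end{abstract}

\section{Introduction}

In a hypothalamic-pituitary axis, a releasing hormone stimulates the secretion of a tropic hormone, which stimulates the secretion of an effector hormone. The effector hormone inhibits both of its predecessors, and the levels of all three are observed to oscillate. If only the inhibition of the releasing hormone is kept, one obtains Goodwin's oscillator~\cite{Goodwin}. This is a \emph{cyclic} feedback system. For such systems an unstable equilibrium is known to force a periodic orbit~\cite{HTW}, and a Poincar\'e--Bendixson theory is available~\cite{MPS}.

The second inhibitory loop, used for instance in the cortisol model~\cite{Bairagi}, destroys the cyclic structure. The closest work to ours is that of Taghvafard, Proskurnikov and Cao~\cite{TPC}. They found a change of variables which restores the required sign pattern when the second feedback has a small slope. Under this restriction, each $\omega$-limit set is the equilibrium, a closed orbit, or the equilibrium together with a homoclinic orbit~\cite[Theorem~11]{TPC}. The restriction is severe. It forces the second feedback to be constant when the tropic and effector hormones are cleared at equal rates, and it fails in the numerical example of~\cite{TPC}. Its relaxation is posed as an open problem in~\cite[Remark~5]{TPC}.

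More recently, Katz, Giordano and Margaliot~\cite{KGM1,KGM2} described explicit sets of solutions that converge to periodic orbits in strongly $2$-cooperative systems with an unstable equilibrium, including Goodwin's model; see~\cite{ZhuSmith} for earlier results on three-dimensional competitive systems. These theorems also require a sign pattern of the Jacobian, which the second loop violates. Sign patterns can be replaced by general invariant cones~\cite{HirschSmith}, in particular quadratic ones~\cite{RASmith,OrtegaSanchez}, provided that a suitable cone can be found.

In this paper, we construct such cones for the two-loop model and examine what happens beyond their range. If the releasing hormone is cleared strictly faster than the other two, we obtain a strictly larger slope bound than that of~\cite{TPC}, with a conclusion that has no homoclinic alternative. For all other clearing rates we prove that the bound of~\cite{TPC} cannot be increased. We also give a convergence criterion involving both feedbacks, which covers the example of~\cite{TPC}. Next, we show that instability implies a periodic orbit at \emph{any} slope if the releasing hormone is cleared fast enough, or if the two feedbacks are proportional. Lastly, we show that for all clearing rates suitable monotone feedbacks produce a chaotic invariant set.

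Sections~\ref{sec.model} and~\ref{sec.local} recall the model and its local properties. The main results are stated in Section~\ref{sec.main}, applied to an example in Section~\ref{sec.ex}, and proved in Section~\ref{sec.proof}. Section~\ref{sec.concl} lists the questions that remain open.

\section{The extended Goodwin--Smith model}\label{sec.model}

Let $R,L,T\ge0$ be the levels of the releasing, tropic and effector hormones. The model of~\cite{TPC} is
\begin{equation}\label{model}
\begin{aligned}
\dot R&=-b_1R+f_1(T),\\
\dot L&=g_1R-b_2L+f_2(T),\\
\dot T&=g_2L-b_3T.
\end{aligned}
\end{equation}
The following assumption, the same as in~\cite{TPC}, is in force throughout.

\begin{assum}\label{ass}
The constants $b_i,g_i$ are positive. The functions $f_1:[0,\infty)\to(0,\infty)$ and $f_2:[0,\infty)\to[0,\infty)$ are $C^1$-smooth and non-increasing.
\end{assum}

We consider only solutions in the closed positive octant. They are bounded in forward time and lie in the open octant for $t>0$. Hence every compact invariant set lies in the open octant. We write
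\[
\beta=b_2+b_3,\quad c=b_2b_3,\quad d=\tfrac12|b_2-b_3|,\quad a_1=b_1+\beta,\quad
\chi(\lambda)=\prod_{i=1}^3(\lambda-b_i),
\]
and measure the slopes of the two feedbacks by
\[
u(T)=g_2|f_2'(T)|,\qquad v(T)=g_1g_2|f_1'(T)|.
\]
In this notation, the restriction imposed in~\cite{TPC} reads
\begin{equation}\label{old}
u(T)\le d^2\qquad\forall T\ge0 .
\end{equation}

\section{The equilibrium and its local stability}\label{sec.local}

System~\eqref{model} has exactly one equilibrium $E^0=(R^0,L^0,T^0)$, and it is positive~\cite{TPC}. Its characteristic polynomial is
\[
(z+b_1)\bigl(z^2+\beta z+c+u(T^0)\bigr)+v(T^0).
\]
The value of this polynomial at $z=-a_1$ is the Routh--Hurwitz quantity of~\cite{TPC},
\begin{equation}\label{theta}
\Theta_0=v(T^0)-\beta\bigl(u(T^0)+c+a_1b_1\bigr).
\end{equation}
If $\Theta_0<0$, then $E^0$ is asymptotically stable. If $\Theta_0\ge0$, there is a real root $-\nu\le-a_1$. The other two roots have sum $\nu-a_1\ge0$, so they are not real, the coefficients being positive. This gives the following.

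\begin{lem}\label{lem.eig}
If $\Theta_0\ge0$, the eigenvalues at $E^0$ are $-\nu$ and $\varrho\pm i\Omega_0$, where $\Omega_0>0$, $\varrho\ge0$ and $\nu=a_1+2\varrho$. Moreover, $\varrho>0$ if and only if $\Theta_0>0$.
\end{lem}

For $\Theta_0\ge0$ we denote by $W^s$ the one-dimensional manifold of solutions that tend to $E^0$ exponentially. If $\Theta_0>0$, it contains all solutions that tend to $E^0$.

\section{Oscillatory properties of the solutions}\label{sec.main}

\subsection{Convergence to periodic orbits}

We define a number $\kappa$ that depends only on the clearing rates. If $b_1\le\max(b_2,b_3)$, let $\kappa=d^2$. Otherwise, let $\kappa$ be the root in $(d^2,\infty)$ of
\begin{equation}\label{kappa}
\kappa=(b_1-b_2)(b_1-b_3)\exp\left(\frac{\pi(2b_1-b_2-b_3)}{2\sqrt{\kappa-d^2}}\right).
\end{equation}
This root exists and is unique, since the right-hand side decreases from $+\infty$ on that interval.

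\begin{thm}\label{thm.pb}
Suppose that either
\begin{equation}\label{S1}
u(T)\le\kappa\qquad\forall T\ge0,
\end{equation}
or there is a constant $\lambda>a_1/3$ such that
\begin{equation}\label{S2}
u(T)^2\le4(3\lambda-a_1)\bigl[v(T)+(b_1-\lambda)u(T)-\chi(\lambda)\bigr]\qquad\forall T\ge0 .
\end{equation}
Then system~\eqref{model} has no homoclinic orbits, and the $\omega$-limit set of every solution is either $\{E^0\}$ or a closed orbit. If $\Theta_0>0$, every solution outside the curve $W^s$ converges to a closed orbit.
\end{thm}

Condition~\eqref{old} implies~\eqref{S1}, so Theorem~\ref{thm.pb} contains~\cite[Theorem~11]{TPC}. For $b_1>b_2=b_3$, condition~\eqref{old} admits only constant $f_2$, whereas $\kappa\approx4.44\,(b_1-b_2)^2$. If $2b_1>b_2+b_3$, one may take $\lambda=b_1$ in~\eqref{S2}, which becomes
\begin{equation}\label{S3}
g_2f_2'(T)^2\le4g_1(2b_1-b_2-b_3)\,|f_1'(T)|\qquad\forall T\ge0.
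\end{equation}
Thus $f_2$ may be arbitrarily steep where $f_1$ is steep enough.

\subsection{Periodic orbits without slope restrictions}

Let $\lambda_0$ be the larger of the mean and the median of $b_1,b_2,b_3$, and put $\sigma_0=2\lambda_0-b_1$.

\begin{thm}\label{thm.ex}
Suppose that $\Theta_0>0$ and
\begin{equation}\label{sector}
g_1|f_1(T)-f_1(T^0)|\ge\sigma_0\,|f_2(T)-f_2(T^0)|\qquad\forall T\ge0 .
\end{equation}
Then system~\eqref{model} has a non-constant periodic solution and no homoclinic orbits. The $\omega$-limit set of a solution outside $W^s$ does not contain $E^0$.
\end{thm}

If $b_1\ge2\beta$, then $\lambda_0=a_1/3$ and $\sigma_0=(2\beta-b_1)/3\le0$, so~\eqref{sector} holds automatically. If $f_2=kf_1$ and $\Theta_0>0$, then~\eqref{theta} gives $g_1>\beta k$. Since $2\lambda_0<a_1$, we have $\sigma_0<\beta$, and~\eqref{sector} holds again. One arrives at the following.

\begin{cor}\label{cor}
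The conclusions of Theorem~\ref{thm.ex} hold whenever $\Theta_0>0$ and either $b_1\ge2(b_2+b_3)$ or $f_2$ is a constant multiple of $f_1$.
\end{cor}

The second case includes two Hill functions that differ only in their gains, cf.~\cite{Bairagi}.

\subsection{Chaos and sharpness of the conditions}

\begin{defn}
System~\eqref{model} is \emph{chaotic} if it has a compact invariant set, not containing $E^0$, with a compact cross-section on which the first-return map is continuously semi-conjugate onto the full shift on two symbols.
\end{defn}

In a chaotic system, take a solution whose symbol sequence has a dense forward orbit under the shift. Its $\omega$-limit set contains uncountably many orbits and no equilibrium, so it is of none of the three types in~\cite[Theorem~11]{TPC}.

\begin{thm}\label{thm.chaos}
For any $b_1,b_2,b_3,g_1,g_2>0$ there exist $C^\infty$-smooth functions $f_1,f_2$, satisfying Assumption~\ref{ass}, such that $\Theta_0>0$ and system~\eqref{model} is chaotic. Moreover:
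\begin{enumerate}
\item if $b_1<2(b_2+b_3)$, they can be chosen so that there is also a homoclinic orbit;
\item if $b_1\le\max(b_2,b_3)$, then for any $U>d^2$ all this can be achieved with $\sup_Tu(T)\le U$.
\end{enumerate}
\end{thm}

By Theorems~\ref{thm.pb} and~\ref{thm.chaos}, \emph{the constant in~\eqref{old} can be increased without losing the trichotomy if and only if $b_1>\max(b_2,b_3)$}. By Corollary~\ref{cor} and Theorem~\ref{thm.chaos}, \emph{homoclinic orbits are absent for all feedbacks with $\Theta_0>0$ if and only if $b_1\ge2(b_2+b_3)$}.

\begin{rem}
The feedbacks in Theorem~\ref{thm.chaos} are specially constructed and are not Hill functions. We do not claim that the chaotic set is attracting.
\end{rem}

\section{Numerical example}\label{sec.ex}

The testosterone model simulated in~\cite{TPC} has $b_1=0.1$, $b_2=0.015$, $b_3=0.023$, $g_1=5$, $g_2=0.01$ and
\[
f_1(T)=\frac{20}{1+20T^{20}},\qquad f_2(T)=\frac{20}{1+10T^{20}},
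\]
with $\Theta_0\approx1.16\cdot10^{-4}>0$. Here $d^2=1.6\cdot10^{-5}$ and $\kappa\approx0.0291$, so~\eqref{S1} allows slopes about $1800$ times larger than~\eqref{old}. Since $b_1>2\beta=0.076$, Corollary~\ref{cor} applies to these rates for all feedbacks with $\Theta_0>0$.

The particular $f_2$ above has $\sup u>1$ and violates~\eqref{S1}, but it satisfies~\eqref{S3}. Indeed, with $z=10T^{20}$ and $T>0$,
\[
|f_2'(T)|=\frac{400z}{T(1+z)^2}\le\min\Bigl(\frac{100}{T},\,4000T^{19}\Bigr)\le125,\qquad
\frac{|f_2'(T)|}{|f_1'(T)|}=\frac12\Bigl(\frac{1+2z}{1+z}\Bigr)^2\le2,
\]
where the bound $125$ follows by treating $T\ge0.8$ and $T\le0.8$ separately. Hence $f_2'^2\le250|f_1'|$, while~\eqref{S3} requires only $f_2'^2\le324|f_1'|$. Every solution outside one curve therefore converges to a periodic orbit, a behavior that was observed only numerically in~\cite{TPC}.

\section{Proofs of Theorems~\ref{thm.pb}, \ref{thm.ex} and~\ref{thm.chaos}}\label{sec.proof}

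We use the affine coordinates $x=T-T^0$, $y=g_2L-b_3T$, $w=g_1g_2(R-R^0)$, in which~\eqref{model} becomes
\begin{equation}\label{fwd}
\dot x=y,\qquad \dot y=w-\beta y-P(x),\qquad \dot w=-b_1w-q(x),\qquad P(x)=cx+p(x).
\end{equation}
The functions $p(x)=g_2[f_2(T^0)-f_2(T^0+x)]$ and $q(x)=g_1g_2[f_1(T^0)-f_1(T^0+x)]$ vanish at $0$ and have slopes $u\ge0$ and $v\ge0$. Along solutions, a prime denotes differentiation in the \emph{reversed} time $s=-t$. Thus $x'=-y$ and
\begin{equation}\label{bwd}
x''-\beta x'+P(x)=w,\qquad w'=b_1w+q(x).
\end{equation}
We shall often use the following consequence of~\eqref{bwd} and its mirror image for $x\le0$:
\begin{equation}\label{growth}
x\ge0\text{ on }[s_0,s]\quad\Longrightarrow\quad w(s)\ge w(s_0)e^{b_1(s-s_0)}.
\end{equation}
For $\Theta_0\ge0$, the curve $W^s$ is tangent at the origin to the eigenvector $\xi=(1,-\nu,\,v(T^0)/(\nu-b_1))$. So $x$ and $w$ are non-zero and of the same sign on each branch of $W^s$ near the origin.

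Given $\lambda\in\R$, put $m=3\lambda-a_1$, $\sigma=2\lambda-b_1$ and
\[
V=xw-\tfrac12x'^2+\sigma xx'-\tfrac12Dx^2,\qquad D=c+\sigma(\beta-2\lambda)+2m\lambda .
\]
Differentiation along~\eqref{bwd} gives
\begin{equation}\label{V}
V'-2\lambda V=m(x'-\lambda x)^2-\chi(\lambda)x^2+xq(x)+(x'-\sigma x)p(x).
\end{equation}

The next lemma is a version of the Butler--McGehee argument.

\begin{lem}\label{lem.iso}
Let either $\Theta_0<0$, or $\Theta_0\ge0$ and no compact invariant set meet $W^s\setminus\{E^0\}$. Then there are no homoclinic orbits, and an $\omega$-limit set containing $E^0$ equals $\{E^0\}$.
\end{lem}

\begin{proof}
Both claims are clear if $E^0$ is Lyapunov stable, so assume it is not. We first show that a solution staying in a small closed ball around $E^0$ for all $t\ge0$ lies on $W^s$. For $\Theta_0>0$ this is the stable manifold theorem.

For $\Theta_0=0$ we use the reduction principle~\cite{Vander}: $E^0$ is stable if it is stable within a center manifold, and each solution staying near $E^0$ is exponentially asymptotic to a nearby solution on that manifold. The flow on the center manifold is planar and rotates about the origin. Its return map on a ray must move all small $r>0$ outwards, since otherwise the origin would be stable. Hence only the trivial solution on this manifold stays near $E^0$, which proves the assertion.

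A homoclinic orbit would thus lie on $W^s$ and have compact closure, which is excluded. Suppose that an $\omega$-limit set contains $E^0$ and another point, and shrink the ball to exclude the latter. The solution then enters the ball infinitely often, with arbitrarily long stays. A limit of the corresponding entry points belongs both to the $\omega$-limit set and to $W^s\setminus\{E^0\}$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.pb}}

A cone is \emph{proper} if it is closed and convex, contains no line and has non-empty interior. We use the theory of competitive systems in the following form~\cite[Section~3]{HirschSmith}.

\begin{lem}\label{lem.hirsch}
Consider a $C^1$ vector field on an open convex subset of $\R^3$. Let $K$ be a proper cone such that $e^{-sJ}K\subset K$ for all $s\ge0$ and every value $J$ of the Jacobian. If the difference of two solutions lies in $K$ at some time, it does so at all earlier times at which both are defined. Moreover, every compact $\omega$-limit set without equilibria is a closed orbit.
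\end{lem}

For system~\eqref{fwd}, $e^{-sJ}$ is the flow of the linear system
\begin{equation}\label{lin}
x''-\beta x'+(c+u)x=w,\qquad w'=b_1w+vx .
\end{equation}
The constant $\kappa$ comes from a worst-case switching of $u$, in the spirit of the variational approach to absolute stability~\cite{Margaliot}.

\begin{lem}\label{lem.step}
Let $v=0$ and let $u(s)\in[0,\kappa]$ be piecewise constant. The solution of~\eqref{lin} starting at $e_3=(0,0,1)$ satisfies $x(s)>0$ for all $s>0$.
\end{lem}

\begin{proof}
Here $w=e^{b_1s}$, and $x>0$ for small $s>0$. If $\kappa=d^2$, the function $z=e^{-\beta s/2}x$ satisfies $z''=(d^2-u)z+e^{-\beta s/2}w$. It is therefore convex and positive.

Let $b_1>\max(b_2,b_3)$, and put $\gamma=b_1-\beta/2$, $c_1=(b_1-b_2)(b_1-b_3)=\gamma^2-d^2$ and $\Omega=\sqrt{\kappa-d^2}$. Then $\eta=e^{-b_1s}x$ satisfies
\[
\eta''+2\gamma\eta'+(c_1+u)\eta=1,\qquad\eta(0)=\eta'(0)=0 .
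\]
Suppose that $\eta$ has a first positive zero $S$. On $[0,S]$,
\[
\Bigl(\frac{d}{ds}+b_1-b_2\Bigr)\Bigl(\frac{d}{ds}+b_1-b_3\Bigr)\eta\le1,\qquad
\eta''+2\gamma\eta'+(c_1+\kappa)\eta\ge1 .
\]
The first inequality gives $\eta<1/c_1$. The operator in the second has impulse response $e^{-\gamma s}\sin(\Omega s)/\Omega$, which is positive on $(0,\pi/\Omega)$. Hence $S>\pi/\Omega$. Apply variation of constants from $s_0=S-\pi/\Omega$. The term with $\eta'(s_0)$ vanishes at $S$, and $e^{-\pi\gamma/\Omega}=c_1/\kappa$ by~\eqref{kappa}. Therefore
\[
\eta(S)\ge-e^{-\pi\gamma/\Omega}\eta(s_0)+\frac{1+e^{-\pi\gamma/\Omega}}{c_1+\kappa}
=\frac{1-c_1\eta(s_0)}{\kappa}>0,
\]
a contradiction.
\end{proof}

We now construct a proper cone $K\subset\{x\ge0\}$ that is invariant under~\eqref{lin} for all pairs $(u,v)=(u(T),v(T))$.

Under~\eqref{S1}, let $K$ be the closed convex cone generated by all points of all solutions in Lemma~\ref{lem.step}. Then $e_3\in K\subset\{x\ge0,\ w\ge0\}$, and $K$ is invariant under~\eqref{lin} for $v=0$ and $u\in[0,\kappa]$. It is also invariant under the shears $X\mapsto X+\tau xe_3$ with $\tau\ge0$, where $X=(x,y,w)$. By the Lie product formula, it is invariant for all $v\ge0$. The orbit of $e_3$ for $u=v=0$ spans $\R^3$, so $K$ has interior. The only line that $K$ could contain is the $y$-axis, but solutions starting on one half of this axis enter $\{x<0\}$. Thus $K$ is proper.

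Under~\eqref{S2}, apply~\eqref{V} with $p=ux$ and $q=vx$. Its right-hand side becomes
\[
m(x'-\lambda x)^2+u\,x(x'-\lambda x)+\bigl[v+(b_1-\lambda)u-\chi(\lambda)\bigr]x^2,
\]
which is non-negative by~\eqref{S2}. So $\{V\ge0\}$ is invariant. Since $V=x\tilde w-\frac12x'^2$ with $\tilde w=w+\sigma x'-\frac12Dx$, this set is $K\cup(-K)$, where $K=\{V\ge0,\ x\ge0,\ \tilde w\ge0\}$ is a proper cone. A non-zero solution cannot pass from $K$ to $-K$, so $K$ is invariant.

In both cases Lemma~\ref{lem.hirsch} applies in the open octant. It remains to check the hypothesis of Lemma~\ref{lem.iso} for $\Theta_0\ge0$. Let $J$ be the Jacobian at the origin. If $X\in K$ is not in the invariant plane of the complex eigenvalues, then $e^{-\nu s}e^{-sJ}X$ tends to a non-zero multiple of $\xi$. As $K\subset\{x\ge0\}$, this gives $\xi\in K$.

In fact $\xi$ is interior to $K$. Otherwise some non-zero linear functional $l$ would be non-negative on $K$ with $l(\xi)=0$. For $X\in K$, the function $l(e^{-sJ}X)=Ce^{-\varrho s}\cos(\Omega_0s+\vartheta)$ would be non-negative for all $s\ge0$, hence zero. Then $l$ would vanish on $K$, which is impossible.

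Consequently, a non-trivial solution on $W^s$ lies in $K$ or in $-K$ for large $t$. If it belonged to a compact invariant set, Lemma~\ref{lem.hirsch} would keep it in that cone for all $t$, and~\eqref{growth} would make it unbounded. The theorem now follows from Lemmas~\ref{lem.iso} and~\ref{lem.hirsch}.\qed

\subsection{Proof of Theorem~\ref{thm.ex}}

We use Brouwer's theorem in the form employed by Massera~\cite{Massera}; see also~\cite{Ortega}. It states that a continuous, injective, orientation-preserving map of a simply connected plane domain into itself has a fixed point if some forward orbit has an accumulation point in the domain.

Take $\lambda=\lambda_0$ in~\eqref{V}. Then $m\ge0$. Also $\chi(\lambda_0)\le0$, because $\lambda_0$ lies between the two largest rates. By~\eqref{sector}, the function $\widetilde V=V-\int_0^xp$ satisfies
\[
\widetilde V'-2\lambda_0\widetilde V\ge x\bigl(q(x)-\sigma_0p(x)\bigr)+2\lambda_0\int_0^xp\ge0 .
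\]
Thus $e^{2\lambda_0t}\widetilde V$ is non-increasing in $t$. On the plane $x=0$ we have $\widetilde V=-y^2/2$. On $W^s$ we have $\widetilde V\ge0$, since $\nu>\lambda_0$ gives $e^{2\lambda_0t}\widetilde V\to0$ as $t\to\infty$.

Follow in reversed time either the branch of $W^s$ on which $x,w>0$ near the origin, or a solution starting at $(0,0,w)$ with $w>0$. Along it $\widetilde V\ge0$, so $x'=0$ at every zero of $x$. As long as $x\ge0$, we have $x''=w>0$ at such a zero. Hence $x$ never becomes negative, and by~\eqref{growth} the solution lies in no compact invariant set. The same holds with the opposite signs. So compact invariant sets meet $W^s$ and the $w$-axis only at the origin, and Lemma~\ref{lem.iso} gives all assertions except the existence of a periodic solution.

Let $\Sigma=\{T=T^0,\ L>L^0,\ R>0\}$, the part of the half-plane $\{x=0,\ y>0\}$ in the open octant. A solution starting on $\Sigma$ has $\widetilde V<0$ for all $t\ge0$. Therefore all zeros of $x(t)$ are simple, the solution is not on $W^s$, and its $\omega$-limit set misses the whole $w$-axis.

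The function $x(t)$ has arbitrarily large zeros. Suppose instead that, say, $x>0$ for large $t$. A solution in the $\omega$-limit set then has $x\ge0$ for all $t$, and $w\le0$ by~\eqref{growth}. Hence $\frac{d}{dt}(y+\beta x)\le-cx$ along it, so $x$ is integrable and, having bounded derivative, tends to $0$. The only non-empty invariant subset of the plane $x=0$ is the origin. So the origin belongs to the $\omega$-limit set, a contradiction.

The first-return map $\Sigma\to\Sigma$ is thus defined everywhere. As a Poincar\'e map, it is continuous, injective and orientation-preserving. Each of its orbits accumulates at a point of an $\omega$-limit set with $x=0$ and $y\ge0$. This point is not on the $w$-axis, so it lies in $\Sigma$. Brouwer's theorem gives a fixed point, that is, a non-constant periodic solution.\qed

\subsection{Proof of Theorem~\ref{thm.chaos}}

It suffices to construct system~\eqref{fwd} on $\R^3$, with smooth non-decreasing $p$ and $q$, having the required equilibrium and compact invariant sets. Indeed, translate the equilibrium to the origin, so that $p(0)=q(0)=0$. Cut off the derivatives of $p$ and $q$ outside the relevant range of $x$, so that both functions become bounded. For large $M$ put
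\[
T^0=\frac Mc\Bigl(1+\frac1{b_1}\Bigr),\qquad
f_1(T)=\frac{M-q(T-T^0)}{g_1g_2},\qquad f_2(T)=\frac{M-p(T-T^0)}{g_2}.
\]
These functions satisfy Assumption~\ref{ass} and give back~\eqref{fwd}. Since $R^0,L^0,T^0\to\infty$ with $M$, the invariant sets lie in the open octant.

Fix a smooth non-decreasing function $\phi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and is constant on $[1,\infty)$. Our constructions use a steep part of $q$ that solutions meet almost tangentially. This is a smooth analogue of the stretching caused by grazing in impact oscillators~\cite{Nordmark}.

\begin{lem}\label{lem.wall}
Let $a\in\R$, $P(a)<w_-<w_+$ and $\bar y>0$. For every sufficiently small $\delta>0$ there is $N>0$ such that, after replacing $q(x)$ by $q(x)-N\phi(a-x)$, the following holds.
\begin{enumerate}
\item Solutions starting in $\mathcal I=\{x=a,\ -\delta\le y\le0,\ w_-\le w\le w_+\}$ leave the half-space $x\le a$. The exit point depends continuously on the initial point. It equals the initial point if $y(0)=0$, and otherwise has $y>0$.
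\item Every path in $\mathcal I$ from a point with $y=0$, $w<w_+$ to a point with $y=-\delta$ has an initial part whose exit points form a path in $\{0\le y\le\bar y,\ w\le w_+\}$ ending at $w=w_+$.
\end{enumerate}
\end{lem}

\begin{proof}
While $x\le a$, the function $Z=e^{b_1t}(w+q(a)/b_1)$ satisfies $\dot Z\ge N\phi(a-x)\ge0$. So there are $t_0,\alpha>0$, independent of $N$ and $\delta$, such that
\[
\tfrac{d}{dt}(y+\beta x)=w-P(x)\ge\alpha
\]
as long as $x\le a$ and $t\le t_0$. Hence $y(t)\ge y(0)+\alpha t$. For small $\delta$ the solution exits at a time $t_e\le2|y(0)|/\alpha$, and $x\ge a-1$ until then. A tangency with the plane $x=a$ is a strict minimum of $x$, so the exit is transversal if $y(0)<0$. Together with the bound on $t_e$, this proves statement~1.

Suppose that $w(t_e)\le w_+$. The monotonicity of $Z$ then bounds $w$ on $[0,t_e]$, so $|\dot y|\le C$ there, with $C$ independent of $N$ and $\delta$. Thus $y(t_e)\le2C\delta/\alpha\le\bar y$ for small $\delta$. If in addition $y(0)=-\delta$, then $y\le-\delta/2$ for $t\le\delta/(2C)$, and $Z$ increases by at least $N\int_0^{\delta/(2C)}\phi(\delta t/2)\,dt$. For large $N$ this contradicts $w(t_e)\le w_+$. To obtain statement~2, stop the path when the exit value of $w$ first reaches $w_+$.
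\end{proof}

\subsubsection*{The case $b_1<2\beta$}

We construct a homoclinic orbit. Chaos then follows from Shilnikov's theorem~\cite{Shilnikov,HomburgSandstede}: if a smooth system in $\R^3$ has a homoclinic orbit to an equilibrium with eigenvalues $-\nu$ and $\varrho\pm i\Omega_0$, where $0<\varrho<\nu$ and $\Omega_0\ne0$, then every neighborhood of the homoclinic loop contains a suspended Smale horseshoe. By Lemma~\ref{lem.eig}, the eigenvalue condition holds whenever $\Theta_0>0$.

By the \emph{stable branch} we mean the solution of~\eqref{bwd} on $W^s$ with $x>0$ for $s$ near $-\infty$.

\emph{Step 1: a limit equation for the stable branch.}
Let $q_0$ be smooth, bounded and non-decreasing, with $q_0(x)=v_0x$ near $0$, where $v_0>\beta(c+a_1b_1)$. For $p=0$ and $q=q_0$ we have $\Theta_0>0$, and $\chi(d/ds)\,x=q_0(x)$. Put $\bar b=\max_ib_i<\nu$. Since the stable branch is $O(e^{\nu s})$ as $s\to-\infty$,
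\[
x^{(j)}(s)=\int_{-\infty}^s\psi^{(j)}(s-r)\,q_0(x(r))\,dr,\qquad j=0,1,2,
\]
where $\psi$ is the convolution of the three functions $e^{b_is}$ on $s\ge0$. As $\psi$ and $\psi'$ are positive, so are $x$ and $x'$. Furthermore, $\psi^{(j)}(s)\sim C\bar b^js^le^{\bar bs}$ as $s\to\infty$, for some $C>0$ and $l\in\{0,1,2\}$. By dominated convergence, $x^{(j)}$ has the same asymptotics with another $C>0$. Hence
\[
x\to\infty,\qquad x'/x\to\bar b,\qquad w/x\to w_1=(\bar b-b_2)(\bar b-b_3).
\]
Now take $q(x)=\ve q_0(x/\ve)$ and $p(x)=U\max(x-1,0)$. Until it reaches $x=1$, the new stable branch is the old one multiplied by $\ve$. Shift $s$ so that this happens at $s=0$. As $\ve\to0$, the branch converges on bounded intervals of $s\ge0$ to the solution of
\begin{equation}\label{seed}
x''-\beta x'+cx+U\max(x-1,0)=w_1e^{b_1s},\qquad x(0)=1,\quad x'(0)=\bar b .
\end{equation}

\emph{Step 2: the solution of~\eqref{seed} becomes negative.}
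Let $b_1\le\max(b_2,b_3)$ and let $U>d^2$ be arbitrary. Then $w_1=0$. Since $c+U>\beta^2/4$, the equation is oscillatory in $x>1$, so $x'$ vanishes there. From then on $x''=\beta x'-P(x)<0$ while $x>0$, so $x$ crosses zero.

Let $\max(b_2,b_3)<b_1<2\beta$, so that $w_1>0$. Here we take $U$ large. In the variables $\sqrt U(x-1)$ and $\sqrt Us$, the motion in $x>1$ tends to a harmonic oscillation as $U\to\infty$. So a transversal visit to $x>1$ tends to an elastic reflection. In the limit, $z=1-x\ge0$ satisfies
\[
z''=\beta z'-cz-\zeta(s),\qquad\zeta(s)=w_1e^{b_1s}-c,
\]
with $z(0)=0$, $z'(0)=\bar b$, and with $z'$ changing sign whenever $z=0$. The energy $H=\frac12z'^2+\frac12cz^2+\zeta z$ is continuous at reflections, and $H'=\beta z'^2+\zeta'z\ge0$. Hence all reflections occur at speed at least $\bar b$ and do not accumulate. This justifies the limit on bounded intervals, and it suffices to show that $z$ exceeds $1$.

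Suppose that $z\le1$ for all $s$. The function $\widetilde H=H-\frac13(2\beta-b_1)zz'$ is also continuous at reflections, and
\[
\widetilde H'=\tfrac23a_1H+O(z+z|z'|).
\]
For large $s$ we have $z\le H/\zeta$ and $z|z'|\le\sqrt z\,|z'|\le H\sqrt{2/\zeta}$, where $\zeta\to\infty$. Thus $\widetilde H/H\to1$ and $\widetilde H'/\widetilde H\to\frac23a_1$. The inequality $b_1<2\beta$ means that $\frac23a_1>b_1$. So $H/\zeta\to\infty$, whence $|z'|\to\infty$. Then $z'$ eventually changes sign only at $z=0$, which forces $z$ to exceed $1$, a contradiction.

In both cases we fix a small $\ve$ and smooth the corner of $p$, keeping $p=0$ for $x\le1$ and the slope of $p$ in $[0,U]$. We obtain a smooth system with $\Theta_0>0$, linear on some slab $|x|\le2\ell$, whose stable branch enters $\{x<0\}$. From now on only $q$ is changed.

\emph{Step 3: deformation to a tangency.}
Increase $q$ beyond the values of $x$ that the branch visits before entering $\{x<0\}$, keeping its slope bounded, so that $q\ge\beta P$ for large $x$. By~\eqref{theta}, also $q\ge\beta P$ on $[0,2\ell]$. Let $q_\theta(x)=q(x)+\theta\phi(x-\ell)$ for $\theta\ge0$. There is $\bar\theta$ such that $q_\theta\ge\beta P$ on $[0,\infty)$ for $\theta\ge\bar\theta$. Let $(x_\theta,w_\theta)$ be the stable branch for $q_\theta$, normalized by $x_\theta(s)=\ell e^{\nu s}$ for $s\le0$. The number $w_0=w_\theta(0)>0$ does not depend on $\theta$.

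Suppose that $x_\theta\ge0$ on $(-\infty,S]$ and $x_\theta(S)=0$. Integrating the identity
\[
\Bigl(xw-\tfrac12(x'-\beta x)^2-\int_0^xP\Bigr)'=x\bigl(a_1w+q_\theta(x)-\beta P(x)\bigr),
\]
we obtain
\begin{equation}\label{virial}
\int_{-\infty}^Sx_\theta\bigl(a_1w_\theta+q_\theta(x_\theta)-\beta P(x_\theta)\bigr)\,ds\le0 .
\end{equation}
This forces $\theta<\bar\theta$. It also bounds $S$. Indeed, by~\eqref{growth} the bracket in~\eqref{virial} is at least $1$ for $s_*\le s\le S$, with $s_*$ independent of $\theta$. So, if $S\ge s_*+1$, then $\int_{S-1}^Sx_\theta\,ds\le C$ uniformly in $\theta\le\bar\theta$. Multiply $w=x''-\beta x'+P(x)$ by a translate of a fixed non-negative bump function, supported in $(S-1,S)$, and integrate by parts. This gives $w_0e^{b_1(S-1)}\le C'$. Thus $S\le\bar S$, with $\bar S$ independent of $\theta$.

The set of $\theta\ge0$ for which $x_\theta$ takes a negative value is relatively open, bounded, and contains $0$. Let $\theta_*$ be its supremum. Then $x_{\theta_*}\ge0$. The zeros of $x_{\theta_*}$ lie in $(0,\bar S]$ and satisfy $x''=w>w_0$, so there are finitely many. For $\theta$ near $\theta_*$, the function $x_\theta$ is positive on $(-\infty,\bar S+1]$ outside small intervals around these zeros. On the $j$th interval it is strictly convex, with minimum $\mu_j(\theta)$, and $w_\theta>w_0$.

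By the bound on $S$ and the choice of $\theta_*$, at least one such zero exists and some $\mu_j$ takes negative values arbitrarily near $\theta_*$. Take the first such $j$. Then there is a small compact interval $I$ with endpoint $\theta_*$ such that $\mu_j(\theta_*)=0$, $\mu_j<0$ at the other endpoint, and $\mu_i\ge0$ on $I$ for all $i<j$.

\emph{Step 4: closing the loop.}
Take $a<0$ with $|a|$ small. There is a subinterval of $I$ on which $\mu_j\le a$, with equality at one end and strict inequality at the other. As $\theta$ runs over it, the point where the stable branch first meets the plane $x=a$ traces a continuous path $\Gamma^s$. This path starts at $y=0$ and lies in $\{y\ge0,\ w_0<w<w_+\}$ for some $w_+$. It reaches some level $y=2\bar y>0$, where we stop it.

The linearized system has a solution $X(t)$ in its unstable plane for which $x$ has a minimum equal to $a$ at $t=0$, and $|x|<|a|$ for $t<0$. As $r\ge1$ increases slightly from $1$, the solutions $rX(t)$ first meet the plane $x=a$ along a continuous path from $y=0$ to some $y<0$. On this path $P(a)<w<w_0$, because $\ddot x>0$ at the minimum and $w=O(|a|)$. Up to this meeting the solutions stay in $|x|<\ell$, so they lie on the unstable manifold of the nonlinear system for every $\theta$.

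Apply Lemma~\ref{lem.wall} to an initial part of this path. After the modification of $q$ in $x<a$, the unstable manifold contains a path $\Gamma^u\subset\{x=a,\ 0\le y\le\bar y\}$ going from $w<w_0$ to $w=w_+$. The path $\Gamma^u$ does not depend on $\theta$, and the modification does not affect $\Gamma^s$. In the rectangle $[0,2\bar y]\times[w_0,w_+]$, the path $\Gamma^s$ joins one pair of opposite sides and a part of $\Gamma^u$ joins the other pair. Hence they intersect. For the corresponding $\theta$, the intersection point lies on a homoclinic orbit. This proves the theorem for $b_1<2\beta$, including statements~1 and~2.

\subsubsection*{The case $b_1\ge2\beta$}

Homoclinic orbits are now excluded by Corollary~\ref{cor}, so we construct a horseshoe directly, by stretching along paths~\cite{KennedyYorke,PapiniZanolin}. Consider
\begin{equation}\label{fast}
\ddot x+\ve\beta\dot x+F(x)=w,\qquad\dot w=-\ve b_1(w-k),\qquad F(x)=x+(x/2)^n,
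\end{equation}
with $n$ odd. Multiplying time by $\ve$ and $w$ by $\ve^{-2}$ turns~\eqref{fast} into~\eqref{fwd}, with the given rates, a constant $q$, and $p(x)=\ve^{-2}F(x)-cx$. This $p$ is increasing for small $\ve>0$. We may therefore work with~\eqref{fast}.

\emph{Step 1: a fold.}
Start at $(x,y,w)=(0,0,h)$ with $h\in[\frac12,\frac32]$. For $\ve=0$ the solution is periodic. Let $A(h)$ and $B(h)$ be the integrals of $\dot x^2$ and of $x$ over its period. For small $\ve$ and bounded $k$, the function $x$ rises to a non-degenerate maximum and then descends to a non-degenerate minimum. The value $\mu(h,k,\ve)$ of this minimum is analytic and vanishes at $\ve=0$. Since
\[
\frac{d}{dt}\Bigl(\tfrac12\dot x^2+\int_0^xF-wx\Bigr)=-\ve\beta\dot x^2+\ve b_1(w-k)x,
\]
we have
\[
\frac{\mu}{\ve}=\frac{b_1B(h)}{h}\bigl(k-k_0(h)\bigr)+O(\ve),\qquad k_0(h)=h-\frac{\beta A(h)}{b_1B(h)}<h .
\]
The left-hand side extends analytically to $\ve=0$. By the implicit function theorem, $\mu$ has the sign of $k-k_\ve(h)$, where $k_\ve$ is analytic and tends to $k_0$ uniformly as $\ve\to0$.

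We claim that $k_0$ is not monotone for large $n$. On the unperturbed orbit,
\[
y^2=2hx-x^2-\tfrac4{n+1}(x/2)^{n+1},\qquad A=2\int_0^{x_n}|y|\,dx,\qquad B=2\int_0^{x_n}\frac{x\,dx}{|y|},
\]
where the turning point $x_n$ tends to $\min(2h,2)$ as $n\to\infty$. The second derivative of $y^2$ is at most $-2$, so $y^2\ge x(x_n-x)$. After rescaling $[0,x_n]$ to $[0,1]$, dominated convergence shows that the limits of $A$ and $B$ are the same integrals over $[0,\min(2h,2)]$ with $y^2=2hx-x^2$.

For $h\le1$ these limits are $A=\pi h^2$ and $B=2\pi h$, which give $k_0=(1-\beta/(2b_1))h$. For $h=1+\tau$ with small $\tau>0$ they are $A=\pi+O(\tau)$ and $B=2\pi-8\sqrt\tau+O(\tau)$, which give a smaller value of $k_0$ than at $h=1$. Choosing successively $\tau$ small, $n$ large and $\ve$ small, we obtain
\[
k_\ve(1)>\max\{0,\ k_\ve(\tfrac12),\ k_\ve(1+\tau)\}.
\]
So $k_\ve$ has an interior maximum $k_*=k_\ve(h_*)$, with $0<k_*<h_*$. By analyticity it is a strict local maximum.

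For $(h,k)=(h_*,k_*)$, the variable $w$ decreases strictly from $h_*$ and stays above $k_*$. Fix a small $r>0$ and then take $k$ slightly below $k_*$. Then $\mu>0$ at $h=h_*\pm r$ and $\mu<0$ at $h=h_*$. Also $k_*/2<w<h_*-r$ throughout the descent whenever $|h-h_*|\le r$.

Choose disjoint closed intervals $I_1,I_2\subset[h_*-r,h_*+r]$ such that $\mu$ has opposite signs at the two ends of each, and put
\[
\mathcal B_i=\{x=0,\ 0\le y\le\bar y,\ w\in I_i\},\qquad i=1,2.
\]
For small $\bar y>0$, solutions starting in $\mathcal B_i$ have the same shape and the same bounds on $w$ during the descent. Their minimum $\mu$ is continuous and has opposite signs on the two sides $w\in\partial I_i$.

The equilibrium has $x^0=F^{-1}(k)>0$. Add $\eta\tanh((x-x^0)/\eta^2)$ to $q$. For small $\eta>0$ this keeps the equilibrium and makes $\Theta_0>0$. By Gronwall's inequality, the solutions considered above and their accelerations $\ddot x$ change by $O(\eta)$. So all the listed properties persist.

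\emph{Step 2: the horseshoe.}
On the compact set $\{\mu\le0\}\subset\mathcal B_1\cup\mathcal B_2$, the point where the descent meets the plane $x=0$ is a continuous function of the initial point. It has $y=0$ exactly when $\mu=0$. On the two sides where $\mu<0$, it has $y\le-\delta_1$ for some $\delta_1>0$.

Apply Lemma~\ref{lem.wall} with $a=0$, $w_-=k_*/2$, $w_+=h_*+r$ and $\delta\le\delta_1$. This changes nothing in $x\ge0$. Let $\Phi$ be the passage to the plane $x=0$ followed by the exit map of the lemma. We restrict $\Phi$ to the compact set of points that arrive in $\mathcal I$ and exit in $\mathcal B_1\cup\mathcal B_2$. It is continuous. Its values have $y>0$, because an exit with $y=0$ has $w<h_*-r$. Thus $\Phi$ is the first return to the transversal half-plane $\{x=0,\ y>0\}$.

Say that a path in $\mathcal B_i$ \emph{crosses} it if it joins the two sides $w\in\partial I_i$. A crossing path contains a subpath whose arrival points go from $y=0$ to $y=-\delta$ within $\mathcal I$. By Lemma~\ref{lem.wall}, a smaller subpath exits along a path in $\{0\le y\le\bar y\}$ from $w<h_*-r$ to $w=h_*+r$. Hence, for both $j=1$ and $j=2$, the crossing path contains a subpath that $\Phi$ maps to a path crossing $\mathcal B_j$.

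Taking nested subpaths, we find for every sequence in $\{1,2\}^{\mathbb N}$ a point whose iterates visit the rectangles in that order. Let $\Lambda_0$ be the compact set of points at which all iterates of $\Phi$ are defined, and let $\Lambda=\bigcap_{j\ge0}\Phi^j(\Lambda_0)$, so that $\Phi(\Lambda)=\Lambda$. The itinerary map is continuous and semi-conjugates $\Phi$ to the shift. It is onto on each $\Phi^j(\Lambda_0)$, hence on $\Lambda$ by compactness. The solutions through $\Lambda$ form a compact invariant set without equilibria, so the system is chaotic.\qed

\section{Conclusions and future works}\label{sec.concl}

The slope bound of~\cite{TPC} can be increased exactly when the releasing hormone has the strictly largest clearing rate. For no choice of the rates can it be dropped from the Poincar\'e--Bendixson trichotomy altogether. In contrast, an unstable equilibrium forces a periodic orbit at any slope when $b_1\ge2(b_2+b_3)$ or when the feedbacks are proportional.

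Three questions are not settled here. The first is the optimal slope bound for $b_1>\max(b_2,b_3)$, which we have shown to be finite and at least $\kappa$. The second is whether instability alone implies a periodic orbit when $b_1<2(b_2+b_3)$. The third is whether chaos can occur when both feedbacks are Hill functions.

\end{document}
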